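# Multi-class Classification from Multiple Unlabeled Datasets without Shared Class-Conditional Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be trained from several unlabeled datasets with known class priors. The standard guarantees assume that all datasets share their class-conditional distributions. We allow these distributions to vary together with the priors. We assume instead that the datasets are drawn i.i.d. from a population for which *some* weights, of norm at most $L$ and unknown to the learner, rewrite the risk.

The unbiased risk estimator can then be inconsistent. A form of partial risk regularization, however, competes with every classifier in the model whose confusion matrix is the same in all datasets. With $M$ datasets of size $n\ge2$, a model of Natarajan dimension $d$, and $O(d)$ classes, its excess risk over such classifiers is $\tilde O\big(Ld/M+(L^4d/(Mn^2))^{1/4}\big)$. If the test distribution pools the population and the model contains a perfect classifier, a simpler objective improves the exponent $1/4$ to $1/3$ for any number of classes. For $L\ge8$, both rates are minimax optimal up to logarithms in the worst case over models. Two examples per dataset suffice, and one does not. The results are statistical, and we make no claim about running time.

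## 1 Introduction

Labels are often the expensive or confidential part of a dataset, and weakly supervised learning tries to do without them (Sugiyama et al., 2022). One very weak form of supervision consists of several unlabeled (U) sets and their class priors. Lu et al. (2019) showed that two such sets suffice for binary classification, and Tang et al. (2022) treated $K$ classes. Both rewrite the risk as a weighted sum of expectations over the U sets. Like later methods (Zhang et al., 2022; Wei et al., 2024), both assume that the sets differ *only* in their priors.

This assumption is doubtful in the motivating application, where the U sets are regions and the priors come from a census. Members of a class look different in different regions, and how they look is related to how common the class is. Ignoring this leads to the ecological fallacy (Robinson, 1950), which more data do not cure. In this paper, every U set has its own class-conditional distributions.

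The first challenge is to decide what must still be assumed, since matching the class proportions can be compatible with total misclassification (Yu et al., 2014). Risk rewriting chooses weights that solve a linear equation in the priors. With shared class-conditionals, *every* solution gives an unbiased risk. We ask only that *some* bounded solution does. When the test distribution pools the sets, this holds if the priors keep full rank given the class-conditionals. The dependence between the two may otherwise be arbitrary.

The second challenge is to learn without knowing that solution. Our starting point is the *partial risk regularization* of Tang et al. (2022), introduced as a remedy for overfitting. It holds the frequency of each predicted class in each U set at a "flood level" computed from the priors. We show that deviations from suitably fitted flood levels bound the bias of the rewritten risk. For i.i.d. sets satisfying our assumption, this gives the following results.

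- No objective built from single examples and their priors is consistent in general (Theorem 3).
- A regularized objective competes with every classifier in the model, up to a term measuring how much its confusion matrix varies (Theorem 5). If the class-conditionals are shared after all, it keeps the usual $n^{-1/2}$ rate (Theorem 7).
- If the model contains a perfect classifier for the pooled distribution, the regularizer alone learns, at a cube-root rate (Theorem 6).
- For $L\ge8$, every term of Theorems 5 and 6 is necessary up to logarithms, provided $K=O(d)$ in Theorem 5 (Theorem 8).

The closest earlier work comes from two areas. In learning from label proportions, Scott and Zhang (2020) allow dependence within a set but keep common class-conditional marginals. Yu et al. (2014) show that predicted proportions generalize for arbitrary i.i.d. sets, but their instance-level guarantees need nearly pure sets or special sampling models. Ma et al. (2026) study non-randomly formed sets with realized proportions and leave classifier-level consistency open.

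In ecological inference, McCartan and Kuriwaki (2025) extend the regression of Goodman (1953). They identify class-wise means when the confounders are *observed*, and give a sensitivity analysis otherwise. Our Lemma 4 is a bound of the same kind as theirs and that of Chernozhukov et al. (2022). The difference is that our outcome is a classifier, so we can choose it to make the bias vanish. Penalizing instability across environments is also the idea of anchor regression (Rothenhäusler et al., 2021), which uses labels.

Section 2 gives the setting and Section 3 the assumption. Section 4 presents the method and its guarantees, Section 5 the lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 From Shared to Set-Dependent Class-Conditional Distributions

A classifier is a map $g:\mathcal X\to[K]$, with $K\ge2$. The model $\mathcal G$ has Natarajan dimension $d\ge1$, which is the VC dimension when $K=2$. We make the usual measurability assumptions. The test distribution has known class priors $\pi$ and unknown class-conditionals $p_k^*$. The risk is
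$$R(g)=1-\sum_{k=1}^K\pi_k\,p^*_k(g=k).$$
Put $\Pi=\operatorname{diag}(\pi)$. For a distribution $q$ on $\mathcal X$, let $q[g]=(q(g=k))_{k\in[K]}$. The numbers $1-q[g]_k$ are the zero-one *partial risks*. Vector norms are Euclidean, and $C,c$ denote positive absolute constants.

A *source* consists of a prior vector $\theta$ and class-conditionals $p_1,\dots,p_K$. Its unlabeled distribution is $q=\sum_k\theta_kp_k$. We draw $M$ sources i.i.d. from an unknown population. From source $m$ we observe $\theta_m$ and $n$ i.i.d. points from $q_m$, and nothing else.

The test distribution is *pooled* if $\pi_kp_k^*=\mathbb E[\theta_kp_k]$ for every $k$. In the census example, this is the distribution of a random person from a random region.

## 3 Learning with Unknown Rewriting Weights

### 3.1 Latent Rewritability

**Definition 1.** A problem is *$L$-rewritable* if there is a random vector $w\in\mathbb R^K$, defined jointly with the source, such that $\|w\|\le L$ almost surely and
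$$\mathbb E[w_k\,q]=\pi_kp_k^*\quad(k\in[K]),\qquad \mathbb E[w\theta^\top]=\Pi. \tag{1}$$

The first equation is an identity of measures, and says that $w$ rewrites the risk. The second is the population form of the equation $W^\top\Theta=\Pi$ of Tang et al. (2022). Taking its trace shows that $L\ge1$.

If all class-conditionals equal the $p_k^*$, the second equation implies the first, so the weights can be computed from the priors. In Definition 1 they may depend on quantities that are never observed.

**Proposition 2.** *Let the test distribution be pooled. Let $Z$ be any variable, observed or not, with $\mathbb E[p_k\mid\theta,Z]=\mathbb E[p_k\mid Z]$ for all $k$. The choice $Z=(p_1,\dots,p_K)$ always qualifies. Put $\bar\theta=\mathbb E[\theta\mid Z]$. The problem is $L$-rewritable in each of these cases.*

*(a) $\mathbb E[\theta\theta^\top\mid Z]\succeq\kappa I$ almost surely, and $L=1/\kappa$.*

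*(b) $\theta=(1-a)\bar\theta+ae_Y$, where $0<a\le1$, $e_k$ is the $k$-th unit vector and $Y\sim\bar\theta$ given $Z$, and $L=\sqrt2/a$.*

*(c) $K=2$, and given $Z$ the variable $\theta_1-\bar\theta_1$ is symmetric with mean absolute value at least $h>0$, and $L=1/h$.*

Case (b) lets an adversary choose the class-conditionals and baseline priors of each source. A small random shock to the priors is then enough.

### 3.2 Failure of the Unbiased Risk Estimator

Knowing that good weights exist does not make the usual weights good.

**Theorem 3.** *For every $L\ge8$ there are two binary $L$-rewritable problems on four points, each with a pooled test distribution and a zero-risk classifier, with the following properties. The pair $(\theta,x)$, where $x\sim q$, has the same law in both. Every classifier has risk at least $1/5$ in one of them.*

The population versions of the unbiased risk estimator, its correction (Lu et al., 2020) and its flooded version (Ishida et al., 2020) depend only on the law of $(\theta,x)$. Each therefore fails on one of the two problems. So does every learner when $n=1$. A successful method must use the fact that two examples came from the same set.

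## 4 Partial Risk Regularization

### 4.1 Partial Risks Bound the Bias

**Lemma 4.** *In an $L$-rewritable problem, every classifier $g$ and every $B\in\mathbb R^{K\times K}$ satisfy*
$$\big|R(g)-(1-\operatorname{tr}\Pi B)\big|\le L\,\mathbb E\big\|q[g]-B^\top\theta\big\|. \tag{2}$$

The right-hand side measures how far the partial risks are from the flood levels $1-(B^\top\theta)_k$. The choice $B=I$ gives the levels of Tang et al. (2022). We fit $B$ instead, over the set $\mathcal B$ of row-stochastic matrices.

Define the *instability* of $g$ as
$$S(g)=\min_{B\in\mathcal B}\big(\mathbb E\|q[g]-B^\top\theta\|^2\big)^{1/2}.$$
Let $\Gamma_g=(p_j(g=k))_{j,k}$ be the confusion matrix of $g$ in a source. Since $q[g]=\Gamma_g^\top\theta$, we have $S(g)=0$ whenever $\Gamma_g$ is the same in all sources. Three cases are worth noting:

- With shared class-conditionals, every classifier has $S(g)=0$.
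- A classifier that is perfect in every source has $S(g)=0$, however the class-conditionals vary.
- So does any function of a feature whose class-conditional laws are shared, as in Gong et al. (2016). The learner need not know the feature.

### 4.2 The Learning Objective

Plugging empirical frequencies into (2) leaves a bias that does not vanish as $M$ grows. We remove it with the standard split-sample estimate of a square. Take two disjoint parts of size $\nu=\lfloor n/2\rfloor$ from each U set, with empirical distributions $\hat q_m$ and $\hat q'_m$. Put
$$\hat J(g,B)=\frac1M\sum_{m=1}^M\big\langle \hat q_m[g]-B^\top\theta_m,\ \hat q'_m[g]-B^\top\theta_m\big\rangle .$$
Choose $\hat B_g\in\arg\min_{B\in\mathcal B}\hat J(g,B)$, which is a constrained least-squares problem. For a large enough absolute constant $C_0$, set
$$D_0=d\log(KMn),\qquad D=(d+K)\log(KMn),\qquad \beta=\frac{C_0}{n}\Big(\sqrt{\frac DM}+\frac DM\Big).$$
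The learner returns
$$\hat g\in\arg\min_{g\in\mathcal G}\ \hat R(g)+\lambda\,\Omega(g), \tag{3}$$
where
$$\hat R(g)=1-\operatorname{tr}\Pi\hat B_g,\qquad \Omega(g)=\sqrt{\big(\hat J(g,\hat B_g)-\beta\big)_+}.$$

Without the constraint $B\in\mathcal B$, and with priors of full column rank, $\hat R$ would be the unbiased zero-one risk estimator of Tang et al. (2022) on these points. The constraint keeps it in $[0,1]$. The term $\Omega$ is the partial risk regularizer, switched off below its noise level $\beta$.

### 4.3 Theoretical Analysis

Throughout this subsection, $n\ge2$.

**Theorem 5.** *In an $L$-rewritable problem, the classifier (3) with $\lambda=5L$ satisfies*
$$\mathbb E R(\hat g)\le\inf_{g\in\mathcal G}\big\{R(g)+13L\,S(g)\big\}+C\Big[\frac{LD}{M}+\Big(\frac{L^4D}{Mn^2}\Big)^{1/4}\Big].$$

As $M\to\infty$, the learner thus does as well as the best classifier with $S(g)=0$, even if every set has only two examples. For separable classes the regularizer suffices by itself, and neither $L$ nor $\pi$ needs to be known.

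**Theorem 6.** *Consider an $L$-rewritable problem with a pooled test distribution, in which some $f\in\mathcal G$ has $R(f)=0$. Then any $\hat f\in\arg\min_{g\in\mathcal G}\hat J(g,I)$ satisfies*
$$\mathbb E R(\hat f)\le C\Big[\frac{LD_0}{M}+\Big(\frac{L^4D_0}{Mn^2}\Big)^{1/3}\Big].$$

The protection in (3) does not spoil the rate in the classical setting, even with few sets.

**Theorem 7.** *Fix $M$ sources whose class-conditionals all equal the $p_k^*$. Suppose the matrix $\Theta$ with rows $\theta_m^\top$ has full column rank, and let $W=(\Pi\Theta^\dagger)^\top$. For every $\lambda\ge0$, the classifier (3) satisfies*
$$\mathbb E R(\hat g)\le\inf_{g\in\mathcal G}R(g)+C\|W\|_F\sqrt{D/n}.$$

## 5 Comparison with Lower Bounds

**Theorem 8.** *For all $K\ge2$ and $d\ge1$ there is a model $\mathcal G$ of Natarajan dimension $d$ with the following property. Let $L\ge8$, $M\ge1$, $n\ge2$ and $s\ge0$. Take any learner, possibly randomized and possibly with output $\hat g\notin\mathcal G$.*

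*(a) In some $L$-rewritable problem with a pooled test distribution and a zero-risk classifier in $\mathcal G$,*
$$\mathbb ER(\hat g)\ge c\min\Big\{1,\ \frac{Ld}{M}+\Big(\frac{L^4d}{Mn^2}\Big)^{1/3}\Big\}.$$

*(b) In some $L$-rewritable problem with a pooled test distribution and a Bayes classifier $g^*\in\mathcal G$ with $S(g^*)\le s$,*
$$\mathbb ER(\hat g)-R(g^*)\ge c\min\Big\{1,\ Ls+\frac{Ld}{M}+\Big(\frac{L^4d}{Mn^2}\Big)^{1/4}\Big\}.$$

Up to logarithms, part (a) matches Theorem 6 for every $K$, and part (b) matches Theorem 5 when $K=O(d)$. The instability term cannot be removed even with unlimited data.

For fixed $L$ and separable classes, error $\epsilon$ therefore requires $M\gtrsim d/\epsilon$ and $Mn^2\gtrsim d/\epsilon^3$ in the worst case. Up to logarithms, the design with the fewest examples has $d/\epsilon$ sets of $1/\epsilon$ examples each. A few very large sets no longer suffice.

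## 6 Conclusion

Learning from multiple U sets does not require shared class-conditional distributions. For i.i.d. sources, it is enough that some bounded weights rewrite the risk and that the model contains a good classifier with a stable confusion matrix. Partial risk regularization then provides consistency where the unbiased estimator fails, and its rates are optimal up to logarithms in the ranges stated above.

Our objectives use the zero-one loss, and we have not tested them experimentally. Efficient algorithms, and the necessity of the additive $K$ in $D$, remain open.

## Appendix A. Proofs of Proposition 2 and Lemma 4

**Proposition 2.** It suffices to find a function $w$ of $(\theta,Z)$ with $\|w\|\le L$ and $\mathbb E[w\theta^\top\mid Z]=\operatorname{diag}(\bar\theta)$. The second equation of (1) is then immediate. The first follows from
$$\mathbb E[w_kq]=\sum_j\mathbb E\big[w_k\theta_j\,\mathbb E[p_j\mid Z]\big]=\mathbb E\big[\bar\theta_k\,\mathbb E[p_k\mid Z]\big]=\mathbb E[\theta_kp_k].$$
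Direct multiplication shows that the following choices work.

(a) Take $w=\operatorname{diag}(\bar\theta)\,\mathbb E[\theta\theta^\top\mid Z]^{-1}\theta$.

(b) Take $w=(e_Y-(1-a)\bar\theta)/a$.

(c) With $\xi=\theta_1-\bar\theta_1$, take
$$w=\bar\theta+\frac{\bar\theta_1\bar\theta_2\operatorname{sign}\xi}{\mathbb E[|\xi|\mid Z]}\,(1,-1)^\top.$$
Here $h\le1/2$, so $\|w\|\le1+\sqrt2/(4h)\le1/h$. ∎

**Lemma 4.** By (1), $\mathbb E\langle w,q[g]\rangle=1-R(g)$ and $\mathbb E\langle w,B^\top\theta\rangle=\operatorname{tr}\Pi B$. Subtract and apply Cauchy–Schwarz. ∎

## Appendix B. Proofs of Theorems 5, 6 and 7

Put $\gamma=1/(Mn)$ and $v=1/\nu\le3/n$. "With high probability" (w.h.p.) means with probability at least $1-C\gamma$.

In Theorem 7 we have $1=\operatorname{tr}W^\top\Theta\le\sqrt M\|W\|_F$, and in the other two theorems $L\ge1$. Hence all three bounds absorb the failure probability, and all are trivial if $d>Mn$. We assume $d\le Mn$. Define
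$$J(g,B)=\frac1M\sum_m\|q_m[g]-B^\top\theta_m\|^2 .$$

### B.1 Reduction to finitely many classifiers

For each $m$, draw a *pool* of $N$ i.i.d. points from $q_m$, with empirical distribution $\tilde q_m$. Then draw the $n$ training points from the pool with replacement. Conditional on no index being repeated, these points have the law of the real data. This changes probabilities by at most $Mn^2/N$.

By Natarajan's lemma, $\mathcal G$ has at most $(K^2r)^d$ restrictions to any $r$ points (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4). Take $N=(KMn)^{C}$ with $C$ a large integer. Then $Mn^2/N\le\gamma$, and $\mathcal G$ has at most $e^{CD_0}$ restrictions to any $2M$ pools. The Vapnik–Chervonenkis inequality gives, w.h.p.,
$$\max_m\sup_{g\in\mathcal G}\|\tilde q_m[g]-q_m[g]\|\le\gamma. \tag{4}$$
Under (4), replacing $q_m$ by $\tilde q_m$ changes both $J$ and $\sqrt J$ by $O(\gamma)$.

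We reduce vectors to scalars with a uniform sign vector $\sigma\in\{\pm1\}^K$. It satisfies
$$\langle u,u'\rangle=\mathbb E_\sigma\langle\sigma,u\rangle\langle\sigma,u'\rangle,\qquad \|u\|/\sqrt2\le\mathbb E_\sigma|\langle\sigma,u\rangle|\le\|u\|,$$
where the lower bound is Khintchine's inequality (Szarek, 1976).

For $B\in\mathcal B$ we have $\langle\sigma,B^\top\theta\rangle=\langle b,\theta\rangle$ with $b=B\sigma\in[-1,1]^K$. Rounding $b$ to the grid $\gamma\mathbb Z^K\cap[-1,1]^K$ changes this by at most $\gamma$. On any $2M$ pools, at most $e^{CD}$ distinct triples $(g,\sigma,b)$ remain.

### B.2 Two deviation bounds

**Lemma 9.** *Given the sources, w.h.p. all $g\in\mathcal G$ and $B\in\mathcal B$ satisfy*
$$|\hat J(g,B)-J(g,B)|\le\tfrac12J(g,B)+\beta.$$

*Proof.* Condition on the pools and fix a triple. Put $r_m=\langle\sigma,\tilde q_m[g]\rangle-\langle b,\theta_m\rangle$. The $m$-th scalar product is $(r_m+\xi_m)(r_m+\xi'_m)$. The variables $\xi_m,\xi'_m$ are independent, centered and sub-Gaussian with variance proxy $v$, by Hoeffding's lemma.

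Let $X_m=r_m(\xi_m+\xi_m')+\xi_m\xi_m'$. It is affine in each of $\xi_m$ and $\xi'_m$. Replacing them in turn by $N(0,v)$ variables can therefore only increase its moment generating function. For $|t|v\le1/4$, the Gaussian integral gives
$$\mathbb Ee^{tX_m}\le(1-t^2v^2)^{-1/2}\exp\Big(\frac{t^2vr_m^2}{1-tv}\Big)\le\exp\big(t^2v^2+|t|r_m^2/2\big).$$
Apply Chernoff's bound with $|t|=\nu\min\{1/4,\sqrt{z/M}\}$. With probability at least $1-2e^{-z}$,
$$\Big|\frac1M\sum_mX_m\Big|\le\frac1{2M}\sum_mr_m^2+v\Big(2\sqrt{\frac zM}+\frac{4z}M\Big).$$
Take $z=CD$ and a union bound over triples, and then average over $\sigma$. The $O(\gamma)$ errors from rounding and from (4) are absorbed by $\beta$. ∎

**Lemma 10.** *For i.i.d. sources, w.h.p. all $g\in\mathcal G$ and $B\in\mathcal B$ satisfy*
$$\mathbb E\|q[g]-B^\top\theta\|\le3\sqrt{J(g,B)}+CD/M,$$
*where the expectation is over a new source. For $B=I$, $D$ can be replaced by $D_0$. Moreover, for a fixed $f$, w.h.p. all $g\in\mathcal G$ satisfy*
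$$\mu(g):=\frac1M\sum_m\tilde q_m(g\ne f)\le2\,\mathbb E\,q(g\ne f)+CD_0/M .$$

*Proof.* We use the relative deviation bounds of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Suppose a family of events has at most $T$ traces on any $2M$ points. Then, with probability at least $1-\gamma$ over $M$ i.i.d. draws, each event has true and empirical probabilities satisfying
$$P\le2\hat P+\frac{4\log(8T/\gamma)}M,\qquad \hat P\le2P+\frac{4\log(8T/\gamma)}M.$$
Now take a family of $[0,2]$-valued functions with at most $T$ restrictions to any $2M$ points. Its level sets have at most $(2M+1)T$ traces. Integrating over levels gives the same two inequalities for the means, with remainder $C\log(TM/\gamma)/M$.

Apply this to the i.i.d. pairs $(\theta_m,\text{pool }m)$ and the functions $|\langle\sigma,\tilde q[g]\rangle-\langle b,\theta\rangle|$. By Jensen's inequality, replacing $\tilde q$ by $q$ can only decrease the true mean. Average over $\sigma$ and use Khintchine's inequality, Cauchy–Schwarz and (4). Since $2\sqrt2<3$, the first claim follows.

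For the other two claims, use the functions $\|\tilde q[g]-\theta\|$ and $\tilde q(g\ne f)$. They have at most $e^{CD_0}$ restrictions. ∎

### B.3 Proof of Theorem 5

We may assume $D\le M$, since the bound is otherwise trivial. Lemma 9 and the definition of $\hat B_g$ give, for all $g\in\mathcal G$ and $B\in\mathcal B$,
$$J(g,\hat B_g)\le2\Omega(g)^2+4\beta,\qquad \Omega(g)^2\le\tfrac32J(g,B). \tag{5}$$
Combine the first inequality with Lemmas 4 and 10. Since $3\sqrt2<5$, every $g\in\mathcal G$ satisfies
$$|R(g)-\hat R(g)|\le5L\,\Omega(g)+\mathcal E,\qquad \mathcal E=CL\big(\sqrt\beta+D/M\big).$$
Because $\hat g$ minimizes (3),
$$R(\hat g)\le\hat R(g)+5L\,\Omega(g)+\mathcal E\le R(g)+10L\,\Omega(g)+2\mathcal E\le R(g)+13L\sqrt{J(g,B)}+2\mathcal E .$$
Fix $g$, choose $B$ attaining $S(g)$, and take expectations. We have $\mathbb E\sqrt{J(g,B)}\le S(g)$ and $\sqrt\beta\le C(D/(Mn^2))^{1/4}$, which gives the theorem. ∎

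### B.4 Proof of Theorem 6

The assumptions give $q[f]=\theta$ almost surely, and $R(g)=\mathbb E\,q(g\ne f)$. Condition on pools satisfying (4). Replace $\theta_m$ by $\tilde q_m[f]$ in $\hat J$, which changes it by $O(\gamma)$.

Fix $g$, $m$ and $\sigma$. Put
$$a=\langle\sigma,\hat q_m[g]-\tilde q_m[f]\rangle,\qquad a_0=\langle\sigma,\hat q_m[f]-\tilde q_m[f]\rangle,$$
and define $a',a_0'$ from $\hat q'_m$ in the same way. Then
$$aa'-a_0a_0'=\tfrac12\big[(a-a_0)(a'+a_0')+(a'-a_0')(a+a_0)\big].$$
Each of the two products has the form $(r+\xi)(r+\xi')$, with $r=\langle\sigma,\tilde q_m[g]-\tilde q_m[f]\rangle$. Here $\xi$ and $\xi'$ are independent, centered and sub-Gaussian with proxy $4v$. In addition, $\xi$ is the centered average of $\nu$ i.i.d. variables $Y_i\in[-2,2]$, each nonzero with probability at most $\mu_m=\tilde q_m(g\ne f)$.

Let $0<t\le\nu/32$. Integrate out $\xi'$, use $(r+\xi)^2\le2r^2+2\xi^2$, and apply Cauchy–Schwarz:
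$$\mathbb Ee^{-t(r+\xi)(r+\xi')}\le e^{-tr^2+4vt^2r^2}\big(\mathbb Ee^{-2tr\xi}\big)^{1/2}\big(\mathbb Ee^{8vt^2\xi^2}\big)^{1/2}.$$
The middle factor is at most $e^{4vt^2r^2}$.

For the last factor, symmetrize $\xi$ using independent copies $Y_i'$ and random signs. Given the $Y_i$ and $Y_i'$, the resulting sum is sub-Gaussian with proxy $V=v^2\sum_i(Y_i-Y_i')^2$. We have $V\le16v$ and $\mathbb EV\le8v\mu_m$. Since $16vt^2V\le1/4$,
$$\mathbb Ee^{8vt^2\xi^2}\le\mathbb E(1-16vt^2V)^{-1/2}\le1+16vt^2\,\mathbb EV\le e^{128v^2t^2\mu_m}.$$
Together these bounds give
$$\mathbb E\exp\big(-t[(r+\xi)(r+\xi')-r^2/2]\big)\le\exp(64v^2t^2\mu_m).$$
By convexity of the exponential, this bound survives averaging the bracket over the two products and over $\sigma$.

Now multiply over $m$ and apply Chernoff's bound with $t=\nu\min\{1/32,\sqrt{z/(M\mu(g))}\}$ and $z=CD_0$. Put $\delta=D_0/M$. A union bound over the restrictions of $\mathcal G$ to the pools shows that w.h.p., for all $g\in\mathcal G$,
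$$\hat J(g,I)-\hat J(f,I)\ge\tfrac12J(g,I)-\frac Cn\Big(\sqrt{\mu(g)\delta}+\delta\Big).$$
The left side is nonpositive at $g=\hat f$.

Let $\rho=R(\hat f)$. If $\rho\le\delta$, we are done. Otherwise Lemma 10 gives $\mu(\hat f)\le C\rho$, so $J(\hat f,I)\le C\sqrt{\rho\delta}/n$. Lemmas 4 and 10 with $B=I$ then give
$$\rho\le CL\big(n^{-1/2}(\rho\delta)^{1/4}+\delta\big).$$
Solving for $\rho$ yields $\rho\le C\big(L\delta+(L^4\delta/n^2)^{1/3}\big)$. ∎

### B.5 Proof of Theorem 7

Here $J(g,\Gamma_g)=0$ for all $g$. The second inequality in (5) uses only Lemma 9, so w.h.p. $\Omega$ vanishes on $\mathcal G$ and $\hat g$ minimizes $\hat R$.

Write the matrix with rows $(\hat q_m[g]+\hat q'_m[g])/2$ as $\Theta\Gamma_g+\Xi$. The identity
$$\langle u,u'\rangle=\|(u+u')/2\|^2-\|(u-u')/2\|^2$$
shows that $\Theta\hat B_g$ is the projection of this matrix onto the convex set $\Theta\mathcal B$, which contains $\Theta\Gamma_g$. Let $P$ project onto the column space of $\Theta$. Projections are nonexpansive, so
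$$\|\Theta(\hat B_g-\Gamma_g)\|_F^2\le\|P\Xi\|_F^2=\mathbb E_\sigma\|P\Xi\sigma\|^2 .$$

Centering $\Xi$ at the pools changes it by at most $\sqrt M\gamma$ in Frobenius norm. After centering, $a^\top\Xi\sigma$ is sub-Gaussian with proxy at most $v$ for each unit vector $a$. Take a union bound over $g$, over $\sigma$, and over a $1/2$-net of size $5^K$ for the unit sphere of the column space. This gives $\|P\Xi\|_F\le C\sqrt{D/n}$ for all $g$, w.h.p. Finally,
$$|\hat R(g)-R(g)|=\big|\operatorname{tr}W^\top\Theta(\hat B_g-\Gamma_g)\big|\le C\|W\|_F\sqrt{D/n}.$$
Applying this to $\hat g$ and to a competitor proves the theorem. ∎

## Appendix C. Proofs of Theorems 3 and 8

It suffices to treat two classes, written $\pm$, since further classes can be given prior zero. Let $h=1/L\le1/8$, and let $t$ be the prior of class $+$.

### C.1 Reduction to one block

The domain consists of $d$ blocks of four points. Put $\phi_\pm=(1,-1,\pm1,\mp1)$. For $\omega\in\{\pm\}^d$, the classifier $g_\omega$ labels block $j$ by $\phi_{\omega_j}$. These $2^d$ classifiers form $\mathcal G$, which has dimension $d$.

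In problem $\omega$, a source picks a block $j$ uniformly and is then drawn from a law on that block determined by $\omega_j$. The test distribution is pooled. In every construction below, $\pi=(1/2,1/2)$ and $g_\omega$ is a Bayes classifier.

Let $Q_\pm$ be the two laws of an observed set $(t,x_1,\dots,x_n)$ on one block. Suppose that, for every labeling of the block, its two excess risks add up to at least $\Delta$. Suppose also that
$$\mathrm{TV}(Q_+,Q_-)\le\frac d{2M}\quad\text{or}\quad\chi^2(Q_+\|Q_-)\le\frac d{2M}. \tag{6}$$
Then changing one $\omega_j$ changes the law of all the data by at most $1/2$ in total variation. This follows from subadditivity in the first case, and from $\mathrm{KL}\le\chi^2$ and Pinsker's inequality in the second. Assouad's argument, which averages over $\omega$ one coordinate at a time, now gives expected excess risk at least $\Delta/4$ for some $\omega$.

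From now on we work on one block, and $\omega$ is a single sign.

**Lemma 11.** *Let $\bar q=(\rho,\rho,\tau,\tau)$ be a probability vector, and let $0\le\eta\le\min(\rho,\tau)/2$. Put $T_\omega=\frac12\sum_{u=\pm1}(\bar q+u\eta\phi_{-\omega})^{\otimes n}$. Then*
$$\chi^2(T_+\|T_-)\le64\,n(n-1)\frac{\eta^4}{\rho\tau}\exp\Big(\frac{4n\eta^2}{\rho\tau}\Big).$$

*Proof.* Let $\mu_i=\sqrt{\bar q_i^2-\eta^2}\in[\bar q_i/2,\bar q_i]$. By the arithmetic-geometric mean inequality, $T_-\ge\mu^{\otimes n}$.

Use the inner product $\sum_ia_ib_i/\mu_i$, and put $x=2\eta^2/\mu_1$ and $y=2\eta^2/\mu_3$. The vectors $\eta\phi_\pm$ are orthogonal to $\bar q$. They have squared norm $x+y$ and mutual inner product $x-y$. The squared norm of $\bar q$ is $A=\sum_i\mu_i+x+y\le1+x+y$. Hence
$$\begin{aligned}\chi^2\le\sum\frac{(T_+-T_-)^2}{\mu^{\otimes n}}&=(A+x+y)^n+(A-x-y)^n-(A+x-y)^n-(A-x+y)^n\\&=\int_{-x}^x\!\int_{-y}^yn(n-1)(A+a+b)^{n-2}\,db\,da\\&\le4n(n-1)xy\,e^{2n(x+y)}.\end{aligned}$$
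Finally, $x\le4\eta^2/\rho$, $y\le4\eta^2/\tau$ and $\rho+\tau=1/2$. ∎

### C.2 The term $Ld/M$

Let $t=1/2$ with probability $1-2h$, and let $t=0$ and $t=1$ with probability $h$ each. Independently, with probability $\epsilon$, let the two classes be point masses on points 3 and 4, labeled according to $\phi_\omega$. Otherwise let them be point masses on points 1 and 2.

The problem is separable, and it is $L$-rewritable by Proposition 2(c). We have $\Delta=\epsilon$. A set with $t=1/2$ reveals nothing about $\omega$, so $\mathrm{TV}(Q_+,Q_-)\le2h\epsilon$. The choice $\epsilon=\min\{1,Ld/(4M)\}$ satisfies (6). This gives the term $Ld/M$ in both parts of Theorem 8.

### C.3 The cube-root term and Theorem 3

The remaining constructions use two hidden independent uniform signs $U,U'$, with
$$t=\tfrac12+h(U+U').$$
The class-conditionals depend only on the block and on $U$. Proposition 2(c) therefore makes each problem $L$-rewritable. Let $0\le\epsilon\le1/2$.

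Put $\alpha_\pm=\epsilon(1\mp4hU)$. For $\omega=+$, take
$$p_+=(1-\alpha_+,\,0,\,\alpha_+,\,0),\qquad p_-=(0,\,1-\alpha_-,\,0,\,\alpha_-).$$
For $\omega=-$, exchange points 3 and 4. Both problems are separable. There are two cases for a source.

- If $U=U'$, then $t\ne1/2$, and points 3 and 4 each have mass $\epsilon(1-16h^2)/2$. So $q$ does not depend on $\omega$.
- If $U\ne U'$, then $t=1/2$ and $q=\bar q+2h\epsilon U\phi_{-\omega}$, where $\bar q=\frac12(1-\epsilon,1-\epsilon,\epsilon,\epsilon)$.

The pooled mass of points 3 and 4 gives $\Delta=\epsilon(1-8h^2)\ge7\epsilon/8$. For $n=1$ we have $Q_+=Q_-$. Taking $d=1$ and $\epsilon=1/2$ proves Theorem 3, since $\Delta/2\ge7/32>1/5$.

For general $n$, Lemma 11 gives
$$\chi^2(Q_+\|Q_-)\le Cn^2h^4\epsilon^3\exp(Cnh^2\epsilon).$$
Take $\epsilon=c\min\{1,(d/(Mn^2h^4))^{1/3}\}$. If $nh^2\le M/d$, then $nh^2\epsilon\le c$, and (6) holds for small $c$. Otherwise the cube-root term is at most $d/M$, which C.2 already covers. This proves Theorem 8(a).

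### C.4 The fourth-root term

Take
$$p_\pm=\tfrac14\big(\mathbf 1\pm\epsilon\phi_\omega+4h\epsilon U\phi_{-\omega}\big).$$
Since $\phi_+\perp\phi_-$, the classifier $g_\omega$ has accuracy $(1+\epsilon)/2$ on both classes in every source. Thus $S(g_\omega)=0$. Moreover,
$$\mathbb E[tp_+-(1-t)p_-]=\tfrac\epsilon4\big(\phi_\omega+8h^2\phi_{-\omega}\big).$$
So $g_\omega$ is a Bayes classifier, and points 3 and 4 give $\Delta\ge\epsilon/4$.

If $U=U'$, then $q=\frac14\mathbf 1+h\epsilon U(\phi_++\phi_-)$ does not depend on $\omega$. Otherwise $t=1/2$ and $q=\frac14\mathbf 1+h\epsilon U\phi_{-\omega}$. Lemma 11 gives
$$\chi^2(Q_+\|Q_-)\le Cn^2h^4\epsilon^4\exp(Cnh^2\epsilon^2).$$
If $d\le M$, the choice $\epsilon=c\min\{1,(d/(Mn^2h^4))^{1/4}\}$ has $nh^2\epsilon^2\le c^2$ and satisfies (6) for small $c$. If $d>M$, C.2 already gives a constant lower bound.

### C.5 The instability term

Let $\psi=(0,0,1,-1)$ and $\bar q=(0,0,\frac12,\frac12)$. Take
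$$p_\pm=\bar q+\tfrac12\omega\epsilon(\pm1-4hU)\psi .$$
Then $q=\bar q+\omega\epsilon h(U'-U)\psi$. Exchanging $U$ and $U'$ preserves $t$ and has the same effect on $q$ as reversing $\omega$. Hence $Q_+=Q_-$ for every $n$. Also,
$$\mathbb E[tp_+-(1-t)p_-]=\tfrac12\omega\epsilon(1-8h^2)\psi,$$
so $g_\omega$ is a Bayes classifier and $\Delta\ge\epsilon/2$.

Let $B$ be the symmetric stochastic matrix with diagonal entries $(1+\epsilon)/2$. The residual $q[g_\omega]-B^\top\theta$ has norm $2\sqrt2h\epsilon$, so $S(g_\omega)\le3h\epsilon$. Taking $\epsilon=\min\{1/2,Ls/3\}$ gives the term $Ls$.

Choosing the hardest of C.2, C.4 and C.5 proves Theorem 8(b). ∎
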